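\documentclass[10pt]{article}
\usepackage{geometry,times,amsmath,amsthm,amssymb,hyperref}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\textbf{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Exact Trade-off between Global Convergence and Local Acceleration of Momentum Methods under the Regularity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suitably tuned momentum methods converge on nonconvex losses that satisfy the Regularity Condition (RC), but the known guarantees show no acceleration. This paper proves that having such a guarantee rules out acceleration, even on convex quadratics. We consider all first-order methods whose coefficients are fixed in advance, with arbitrary memory and time variation. If such a method is stable under RC, then on quadratics it is at most $\pi/(2\max_{0\le\varphi\le\pi/2}\varphi\cos\varphi)=2.7995\ldots$ times faster than gradient descent, and this constant is sharp. For every condition number we determine analytically all attainable pairs of global and local rates, and we attain them with a single momentum buffer. Random coefficients cannot raise the speed-up above $4$. For methods with constant parameters, the speed-up stays bounded even if convergence is required only on smooth losses.
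\end{abstract}

\section{Introduction}

Tools from robust control are now a standard way to certify first-order methods \cite{LRP}. They are well suited to nonconvex losses satisfying the Regularity Condition (RC), a one-point condition introduced for phase retrieval \cite{CLS} and since verified in many estimation problems \cite{CLC}. Xiong, Chi, Hu and Zhang \cite{XCHZ} used the Kalman--Yakubovich--Popov lemma to find explicit parameter regions in which the Heavy-ball method (HB) and Nesterov's accelerated gradient (NAG) converge under RC. Their work leaves open whether a method with such a guarantee can deliver acceleration. For a condition number $\kappa$, this would mean a gain of order $\sqrt\kappa$ over gradient descent (GD).

In the worst case the answer is negative. GD has the best rate that the sector bound certifies for time-invariant methods \cite{LS}, and it is optimal among all deterministic first-order methods on a closely related class \cite{GE}. These results say that every method is slow on \emph{some} nonconvex loss. They leave room for a method that converges on every RC loss and is fast wherever the loss is well behaved, in particular near a nondegenerate minimizer. For strongly convex losses, this design principle has produced faster methods \cite{VL}. Under the sector bound, Ugrinovskii, Petersen and Shames \cite{UPS} showed that Polyak's tuning of HB converges globally when $\kappa<3+2\sqrt2$. For larger $\kappa$, the works \cite{UPS,WPUS} tune methods with two or three parameters subject to the circle criterion. To our knowledge, it was not known whether more memory or varying parameters could restore the gain $\sqrt\kappa$.

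This paper settles the question for all methods whose coefficients are fixed in advance. Let $\rho=(\kappa-1)/(\kappa+1)$ be the rate of GD. Suppose that $N$ steps of a method multiply the error by at most $W$ under RC and by at most $Q$ on quadratics. We prove that
\begin{equation}\label{eq:main}
W^{1-\omega}\,Q^{\omega}\;\ge\;\rho^{\,N/\cos(\pi\omega/2)}\qquad\text{for all }0\le\omega<1 .
\end{equation}
Thus a guarantee on nonconvex losses forces slow progress on the easiest convex ones. A stable method is at most $2.7995\ldots$ times faster than GD, and any faster method amplifies the error exponentially in the worst case. The constant is sharp as $\kappa\to\infty$. For each finite $\kappa$ we compute the whole region of attainable rates, and we show that the threshold $3+2\sqrt2$ of \cite{UPS} is the true one for all these methods. We also extend the obstruction to randomized methods and, for constant parameters, to losses with Lipschitz gradient.

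The proofs rest on an exact reduction of method design to an extremal problem for polynomials. One direction adapts the local interpolation idea of \cite{GE}. The other uses the lossless lattice factorization of filter banks \cite{VH}, and is similar in spirit to the equivalence of A- and B-stability for Runge--Kutta methods \cite{HT}. The smooth counterexamples build on the roots-of-unity cycles of \cite{GTD}.

Section 2 defines the methods and their two rates. Section 3 gives the reduction to polynomials, and Section 4 derives the trade-off. Section 5 treats randomized methods and smooth losses. All proofs are in the appendix.

\section{Problem background}

\subsection{Regularity Condition}

\begin{defn}[Regularity Condition]
Let $\mu,\lambda>0$ with $\mu\lambda<1$. A $C^1$ function $f:\R^n\to\R$ with minimizer $x^\star$ satisfies RC$(\mu,\lambda)$ if, for all $z$,
\[
\langle\nabla f(z),z-x^\star\rangle\ge\frac\mu2\|\nabla f(z)\|^2+\frac\lambda2\|z-x^\star\|^2 .
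\]
\end{defn}

We fix $(\mu,\lambda)$ throughout and write
\[
\rho=\sqrt{1-\mu\lambda},\qquad m=\frac{1-\rho}{\mu},\qquad L=\frac{1+\rho}{\mu},\qquad \kappa=\frac Lm .
\]
After translating so that $x^\star=0$, expanding a square shows that RC is equivalent to
\begin{equation}\label{eq:T}
\|T(z)\|\le\|z\|,\qquad\text{where }\ T(z):=\frac{z-\mu\nabla f(z)}{\rho}.
\end{equation}
Hence GD with step size $\mu$ contracts the error by $\rho$. A quadratic satisfies RC exactly when its Hessian has spectrum in $[m,L]$. Our hard instances satisfy RC globally, so the lower bounds also apply to local versions of RC.

\subsection{Momentum methods and their two rates}

An \emph{$N$-step method} starts from $y_0$, computes
\begin{equation}\label{eq:method}
y_k=y_0-\sum_{j=0}^{k-1}c_{kj}\nabla f(y_j),\qquad k=1,\dots,N,
\end{equation}
and returns $y_N$. The real numbers $c_{kj}$ may depend on $\mu,\lambda,N$, but not on $f$. This covers HB, NAG and the general scheme of \cite{XCHZ}, started at rest. It also covers longer memory, step size schedules, averaging and scheduled restarts.

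Let $W$ be the supremum of $\|y_N-x^\star\|/\|y_0-x^\star\|$ over all dimensions, all RC losses and all $y_0\ne x^\star$. Let $Q$ be the same supremum over quadratic RC losses. If $W<1$, repeating the method gives linear convergence on every RC loss. If moreover $f$ is $C^2$ near $x^\star$, linearization shows that the asymptotic factor per repetition is at most $Q$.

\begin{defn}[Attainable rates]
A pair $(\gamma,\ell)\in\R^2$ of global and local exponents is \emph{attainable} if for every $\varepsilon>0$ there are $N\ge1$ and an $N$-step method with $W\le e^{-N(\gamma-\varepsilon)}$ and $Q\le e^{-N(\ell-\varepsilon)}$.
\end{defn}

The exponent of GD and the optimal exponent on quadratics, which Polyak's tuning of HB achieves, are
\[
\gamma_0=\log\frac{\kappa+1}{\kappa-1},\qquad \ell_1=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
Note that $e^{\gamma_0}=\cosh\ell_1=1/\rho$. The \emph{best stable speed-up} is
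\[
S^\star(\kappa)=\max\{\ell/\gamma_0:\ (0,\ell)\text{ is attainable}\}.
\]
Without the stability requirement, the speed-up would be $\ell_1/\gamma_0\sim\sqrt\kappa$.

\begin{rem}
The requirement $\gamma=0$ is weak: it only forbids exponential growth of the worst-case error. Every method certified by the matrix inequalities of \cite{LRP,XCHZ} under RC has $W$ bounded in $N$. Its speed-up on quadratics is therefore at most $S^\star(\kappa)$.
\end{rem}

\section{A control view on the design of momentum methods under RC}

On the scalar quadratic $f(z)=hz^2/2$, the feedback \eqref{eq:T} is the constant gain $t=(1-\mu h)/\rho$. The method then returns $y_N=p(t)y_0$, where the \emph{residual polynomial} $p$ satisfies
\begin{equation}\label{eq:poly}
p\in\R[t],\qquad \deg p\le N,\qquad p(1/\rho)=1 .
\end{equation}
Let $I=[-1,1]$, let $D$ be the closed unit disc, and write $\|p\|_K=\max_K|p|$. Diagonalizing the Hessian gives $Q=\|p\|_I$. Many methods share one residual polynomial, and they behave very differently on nonconvex losses. We show that, up to arbitrarily small perturbations, the best of them has $W=\|p\|_D$.

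\subsection{Gradients can imitate complex gains}

The next lemma prescribes the gradient of an RC loss on thin sets. For finitely many points it is analogous to \cite[Theorem 1]{GE}. The version for subspaces is needed in Section 5.

\begin{lem}\label{lem:interp}
Let $x\in(-1,1)$ and let $K_1,\dots,K_J\subset\R^n\setminus\{0\}$ be disjoint compact sets. Suppose that $K_j$ lies in an affine subspace $V_j$, that $e_j:V_j\to\R^n$ is an affine map with values orthogonal to $V_j$, and that $\|xy+e_j(y)\|<\|y\|$ on $K_j$. Then there is a $C^\infty$ RC loss with $x^\star=0$, quadratic near $0$, such that $T(y)=xy+e_j(y)$ on each $K_j$.
\end{lem}

\begin{prop}\label{prop:disc}
Every $N$-step method satisfies $W\ge\|p\|_D$. This holds even if $W$ is defined using only $C^\infty$ losses on $\R^2$.
\end{prop}

\subsection{A lossless realization}

Given angles $\theta_0,\dots,\theta_N$, define polynomials by $(a_0,b_0)=(\cos\theta_0,\sin\theta_0)$ and
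\begin{equation}\label{eq:lattice}
\begin{bmatrix}a_{k+1}(t)\\ b_{k+1}(t)\end{bmatrix}
=\mathcal R(\theta_{k+1})\begin{bmatrix}t\,a_k(t)\\ b_k(t)\end{bmatrix},
\qquad
\mathcal R(\theta)=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}.
\end{equation}
Put $A_k=a_k(1/\rho)$ and $B_k=b_k(1/\rho)$. If no $A_k$ vanishes, the \emph{lattice method} starts from $d_0=0$ and iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
u_k&=(\mu A_k/\rho)\,\nabla f(y_k),\\
y_{k+1}&=y_k-(u_k\cos\theta_{k+1}+d_k\sin\theta_{k+1})/A_{k+1},\\
d_{k+1}&=d_k\cos\theta_{k+1}-u_k\sin\theta_{k+1}-B_{k+1}(y_{k+1}-y_k).
\end{aligned}
\end{equation}
This method has the form \eqref{eq:method} and stores one momentum vector $d_k$. When all angles vanish, it is GD.

\begin{thm}\label{thm:real}
For every $p$ satisfying \eqref{eq:poly} and every $\varepsilon>0$, there is an $N$-step lattice method with $W\le\|p\|_D+\varepsilon$ whose residual polynomial $\tilde p$ satisfies $\|\tilde p-p\|_D\le\varepsilon$.
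\end{thm}

Optimizing the coefficients $c_{kj}$ against all RC losses is a nonconvex problem. By Proposition \ref{prop:disc} and Theorem \ref{thm:real}, it reduces to the convex problem of trading $\|p\|_D$ against $\|p\|_I$ subject to \eqref{eq:poly}. In particular, memory beyond one momentum vector gains nothing.

\section{Trade-off between convergence and acceleration}

\subsection{A bound for all condition numbers}

\begin{thm}\label{thm:main}
For every $\kappa>1$ and every $N$, every $N$-step method satisfies \eqref{eq:main}.
\end{thm}

The case $\omega=0$ is the worst-case optimality of GD. The other cases quantify the cost of acceleration. For example, suppose that $Q\le\rho^{SN}$ with $S\ge2$. Taking $1-\omega=2/S$ and using $\sin(\pi/S)\ge2/S$ gives
\[
W\ge\rho^{-NS(S-4)/4}.
\]
For large $\kappa$, a speed-up of order $\sqrt\kappa$ therefore forces $W\ge e^{cN}$, with $c>0$ independent of $\kappa$.

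\subsection{The region of attainable rates}

For $q\in(0,1)$, let $s_q\in(\sqrt q,1)$ be the solution of
\begin{equation}\label{eq:sq}
\frac1{s_q}-s_q=\frac{1-\rho^2}{1+\rho^2}\Big(\frac1{\sqrt q}-\sqrt q\Big).
\end{equation}
With $c_q=(1-q)\sqrt{q/(1+q)}$ and $R(s)=\sqrt{(1-s^2)(1-qs^2)}$, define
\begin{equation}\label{eq:curve}
\ell(q)=c_q\int_{s_q}^1\frac{1+s^2}{s^2-q}\,\frac{ds}{R(s)},\qquad
\Delta(q)=c_q\int_0^1\frac{1+qs^2}{1-q^2s^2}\,\frac{ds}{R(s)},\qquad
\gamma(q)=\ell(q)-\Delta(q).
\end{equation}

\begin{thm}\label{thm:region}
The curve $(\gamma(q),\ell(q))$ extends continuously to $[0,1]$, with endpoints
\[
(\gamma(0),\ell(0))=(\gamma_0,\gamma_0),\qquad
(\gamma(1),\ell(1))=\big(\ell_1-\log(1+\sqrt2),\ \ell_1\big),
\]
and $\ell(q)<\ell_1$ for $q<1$. A pair $(\gamma,\ell)$ is attainable if and only if $\gamma\le\gamma(q)$ and $\ell\le\ell(q)$ for some $q\in[0,1]$. Lattice methods suffice to attain all these pairs.
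\end{thm}

\begin{cor}\label{cor:speed}
Let
\[
S_\infty=\frac{\pi}{2\max_{0\le\varphi\le\pi/2}\varphi\cos\varphi}=2.7995\ldots
\]
\begin{enumerate}
\item If $\kappa\le3+2\sqrt2$, then $S^\star(\kappa)=\ell_1/\gamma_0$. Otherwise $S^\star(\kappa)=\ell(q)/\gamma_0<\ell_1/\gamma_0$, where $q\in(0,1)$ solves $\gamma(q)=0$.
\item $S^\star(\kappa)\le S_\infty$ for all $\kappa$, and $S^\star(\kappa)\to S_\infty$ as $\kappa\to\infty$.
\item For each $\omega$, the factor $1/\cos(\pi\omega/2)$ in \eqref{eq:main} is the smallest one valid for all $\kappa$.
\end{enumerate}
\end{cor}

Appending a small fraction of GD steps turns stability into linear convergence. So every speed-up below $S^\star(\kappa)$ is reached by a periodic method that converges linearly on all RC losses.

\subsection{An explicit example}

Most of the possible gain is obtained by applying momentum to blocks of GD steps, in the style of \cite{SlowMo}. Let $\mathcal G$ denote $M$ steps of GD, let $\vartheta=\rho^M$ and $r=\vartheta/(1+\sqrt{1-\vartheta^2})$, and iterate
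\[
z_{j+1}=(1+r^2)\,\mathcal G(z_j)-r^2z_{j-1},\qquad z_{-1}=z_0 .
\]
Since $(1+r^2)\vartheta=2r$, RC gives $\|z_{j+1}-x^\star\|\le2r\|z_j-x^\star\|+r^2\|z_{j-1}-x^\star\|$. The method thus converges linearly if $2r+r^2<1$, that is, if $\vartheta<1/\sqrt2$. On quadratics all characteristic roots have modulus $r$, so the speed-up is $\log r/\log\vartheta$. This tends to $2.543\ldots$ as $\vartheta\to1/\sqrt2$.

For $\kappa=100$ and $M=18$ we get $\vartheta\approx0.698$, $r\approx0.406$ and a speed-up of $2.50$. Polyak's tuning has a speed-up of $10.03$ at this $\kappa$. By Theorem \ref{thm:region}, any method that matches it nearly doubles the worst-case error at each step, since $e^{-\gamma(1)}\approx1.975$.

\section{Randomized methods and smooth losses}

The losses behind Proposition \ref{prop:disc} are tailored to the query points of the method, and their curvature can be very large. We now show that either feature can be removed.

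A \emph{randomized} $N$-step method draws the array $(c_{kj})$ from any distribution that does not depend on $f$. Examples are random step sizes \cite{AP} and continuized momentum \cite{Even}. Such a method may be fast on typical runs but not in expectation, so we average logarithms:
\[
\log\bar Q=\sup_{t\in I}\E\log|p(t)|,\qquad
\log\bar W=\sup_{n,f,y_0}\E\log^+\frac{\|y_N-x^\star\|}{\|y_0-x^\star\|}.
\]
The RC loss $f$ is chosen before the coefficients are drawn.

\begin{thm}\label{thm:rand}
Every randomized $N$-step method with $\bar W<\infty$ satisfies $\bar W\bar Q\ge\rho^{4N}$. In particular, a stable randomized method has speed-up at most $4$.
\end{thm}

A \emph{constant-parameter method} with memory $d$ is a recursion
\begin{equation}\label{eq:lti}
y_{k+d}+\sum_{j<d}\beta_jy_{k+j}+\sum_{j<d}\alpha_j\nabla f(y_{k+j})=0,\qquad 1+\sum_{j<d}\beta_j=0 .
\end{equation}
Put $P_0(z)=z^d+\sum_j\beta_jz^j$ and $P_1(z)=\sum_j\alpha_jz^j$. Its rate $r$ on quadratics is the largest modulus of a root of $P_0+hP_1$ over $h\in[m,L]$. The methods of \cite{XCHZ} have $d=2$.

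\begin{thm}\label{thm:smooth}
There is an absolute constant $C$, independent of $d$, with the following property. Suppose that \eqref{eq:lti} converges to $x^\star$ from all initial points $y_0,\dots,y_{d-1}$, for every RC loss on $\R^2$ with $L$-Lipschitz gradient. Then $r\ge1-C/\kappa$.
\end{thm}

Hence no constant-parameter method is both accelerated on quadratics and globally convergent on smooth nonconvex losses, even on those with a unique stationary point.

\begin{rem}
Fixing the coefficients in advance is essential. RC implies $m\|z-x^\star\|\le\|\nabla f(z)\|\le L\|z-x^\star\|$. One can therefore run GD and HB separately and return the output with the smaller gradient. Its error is within a factor $\kappa$ of the better one. Accelerated nonconvex methods commonly include progress tests of this kind \cite{LiLin,CDHS}. Theorems \ref{thm:main} and \ref{thm:rand} show that, under RC alone, some such adaptation to the observed data is necessary.
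\end{rem}

\section{Conclusions}

We have determined exactly how much local speed a method with prescribed coefficients can gain while keeping a global guarantee under RC. Full acceleration is compatible with stability only up to $\kappa=3+2\sqrt2$, and the gain over GD never exceeds $2.7995\ldots$. Larger gains require adaptive steps or more structure than RC, such as the incoherence used for phase retrieval in \cite{MM}. Two questions remain open. The limiting constant for randomized methods is only located between $S_\infty$ and $4$, and we do not know whether Theorem \ref{thm:smooth} extends to time-varying methods.

\appendix

\section{Facts from potential theory}

We use the following standard results; see \cite{Ransford}.
\begin{enumerate}
\item[(F1)] Let $u$ be subharmonic and bounded above on a domain of the Riemann sphere with nonpolar boundary. Then $u$ is at most the integral of its boundary upper limits against harmonic measure. Finitely many boundary points may be ignored, and isolated singularities of such a function are removable.
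\item[(F2)] If $\deg p\le N$, then $|p(t)|\le\|p\|_D\max(1,|t|)^N$ and $|p(t)|\le\|p\|_Ie^{NG(t)}$. Here $G$ is the Green function of the complement of $I$, given by $G(\cosh(g+i\theta))=g$ for $g\ge0$. In particular, $G(1/\rho)=\ell_1$.
\item[(F3)] Let $U$ be subharmonic on $\C$ and harmonic off a compact set $E$, with $U(t)=\log|t|+O(1)$ at infinity. Then $U(t)=c+\int\log|t-s|\,d\nu(s)$ for a constant $c$ and a unique probability measure $\nu$ on $E$.
\end{enumerate}

\section{Proof details}

Throughout, $x^\star=0$.

\subsection{Proof of Lemma \ref{lem:interp}}

Let $\pi_j$ be the orthogonal projection onto $V_j$. By compactness, there are $\eta>0$ and disjoint bounded open sets $O_j\supset K_j$ on which
\[
\|xy\|\le\|y\|-\eta,\qquad \|xy+e_j(\pi_jy)\|\le\|y\|-\eta .
\]
Choose $\chi_j\in C_c^\infty(O_j)$ with values in $[0,1]$ and $\chi_j=1$ near $K_j$. For $\varepsilon>0$, choose a smooth $c:[0,\infty)\to[0,1]$ with $c=1$ near $0$, $c=0$ on $[\varepsilon,\infty)$ and $|sc'(s)|\le\varepsilon$. Such a cutoff exists because $\int_0^\varepsilon ds/s=\infty$. Define
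\[
\phi(y)=\sum_j\chi_j(y)\,c(\|y-\pi_jy\|)\,\langle e_j(\pi_jy),\,y-\pi_jy\rangle,
\qquad
f(y)=\frac{1-\rho x}{2\mu}\|y\|^2-\frac\rho\mu\phi(y).
\]
Then $T(y)=xy+\nabla\phi(y)$. Since $e_j$ is orthogonal to $V_j$, on $O_j$ we have
\[
\nabla\phi(y)=\chi_j(y)\,c(\|y-\pi_jy\|)\,e_j(\pi_jy)+O(\varepsilon).
\]
Indeed, every other term of the product rule contains a factor $sc(s)$ or $sc'(s)$ with $s=\|y-\pi_jy\|$. These terms vanish on $K_j$, which gives the prescribed values. By convexity of the norm, $\|T(y)\|\le\|y\|-\eta+O(\varepsilon)$ on $O_j$. Elsewhere $T(y)=xy$. Thus \eqref{eq:T} holds for small $\varepsilon$. \qed

\subsection{Proof of Proposition \ref{prop:disc}}

Identify $\R^2$ with $\C$ and fix $|t|<1$. Run \eqref{eq:method} from $y_0=1$ with the gradient replaced by the field $(1-\rho t)y/\mu$. This field corresponds to $T(y)=ty$, and the output is $p(t)$. Apply Lemma \ref{lem:interp} with $x=\re t$, with the distinct nonzero query points as the sets $K_j=V_j$, and with $e_j(y)=i(\im t)y$. The resulting loss produces the same run, so $W\ge|p(t)|$. Continuity extends the bound to $|t|=1$. \qed

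\subsection{Proof of Theorem \ref{thm:real}}

\textbf{Energy.} For a lattice method, put $\xi_k=A_ky_k$ and $\zeta_k=B_ky_k+d_k$. We have $A_kT(y_k)=(A_k/\rho)y_k-u_k$. Combining \eqref{eq:alg} with \eqref{eq:lattice} at $t=1/\rho$ gives
\[
\begin{bmatrix}\xi_{k+1}\\ \zeta_{k+1}\end{bmatrix}
=\big(\mathcal R(\theta_{k+1})\otimes I_n\big)\begin{bmatrix}A_kT(y_k)\\ \zeta_k\end{bmatrix}.
\]
By \eqref{eq:T}, the energy $\|\xi_k\|^2+\|\zeta_k\|^2$ is nonincreasing. It starts at $\|y_0\|^2$, so $W\le1/|A_N|$. Taking $T(y)=ty$ shows that the residual polynomial is $a_N/A_N$.

\textbf{Factorization.} Let $a=p/\|p\|_D$. On the unit circle, $1-|a|^2$ is a nonnegative cosine polynomial. By the Fej\'er--Riesz theorem, it equals $|b|^2$ for a real polynomial $b$ of degree at most $N$. We claim that $(a,b)=(a_N,b_N)$ for some angles, and we argue by induction on $N$. For $N=0$, the pair is a constant unit vector.

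For $N\ge1$, write $v(t)=(a,b)^T=\sum_jv_jt^j$. The coefficient of $t^N$ in $v(t)^Tv(1/t)=1$ shows that $v_N\perp v_0$. Choose $\theta_N$ so that $v_N$ is a multiple of the first column of $\mathcal R(\theta_N)$ and $v_0$ is a multiple of the second. Then $\mathcal R(\theta_N)^Tv=(t\hat a,\hat b)^T$, where $\hat a,\hat b$ have degree at most $N-1$ and $|\hat a|^2+|\hat b|^2=1$ on the circle. This proves the claim. For these angles, $A_N=1/\|p\|_D$ and $a_N/A_N=p$.

\textbf{Perturbation.} The product $A_0\cdots A_N$ is real analytic in the angles, and it is nonzero when all angles vanish. It is therefore nonzero on a dense set. An arbitrarily small change of the angles thus gives a well-defined lattice method, and the theorem follows by continuity. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Proposition \ref{prop:disc} and (F2),
\begin{equation}\label{eq:growth}
|p(t)|\le W\max(1,|t|)^N .
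\end{equation}
Taking $t=1/\rho$ proves the case $\omega=0$. For $\omega\in(0,1)$, put $\varphi=\pi\omega/2$ and $b=\gamma_0\sin\varphi/\cos^2\varphi$. On the strip $0<\re w<\pi/2$, consider the holomorphic function
\[
\Phi(w)=p\Big(\exp\frac{b\cos^2w}{\sin w}\Big)\exp(-Nb\cot w).
\]
We have $\cos^2w/\sin w=1/\sin w-\sin w$. Both $\sin w$ and $1/\sin w$ have positive real part in the strip. Hence \eqref{eq:growth} gives
\[
\log|\Phi(w)|\le\log W+Nb\re\Big(\frac1{\sin w}-\cot w\Big)=\log W+Nb\re\tan\frac w2\le\log W+Nb,
\]
so $\Phi$ is bounded.

On both boundary lines, apart from $w=0$, the value $\cot w$ is imaginary. On $\re w=0$, the argument of $p$ has modulus one, so $|\Phi|\le W$. For $w=\pi/2+iy$, the argument is $\exp(-b\sinh^2y/\cosh y)\in I$, so $|\Phi|\le Q$. Seen from $\varphi$, the two lines have harmonic measures $1-\omega$ and $\omega$. By (F1), $|\Phi(\varphi)|\le W^{1-\omega}Q^\omega$. Finally, our choice of $b$ gives
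\[
\Phi(\varphi)=p(1/\rho)\,e^{-N\gamma_0/\cos\varphi}=\rho^{N/\cos\varphi}.
\]
This proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:region}}

Fix $q\in(0,1)$. We construct the limiting shape of $N^{-1}\log|p|$ for optimal polynomials, up to an additive constant.

\textbf{Step 1: coordinates.} Let $b=\sqrt q/(1-q)$ and $\Gamma=\{e^{i\theta}:|\tan\theta|\ge2b\}$. The set $\Gamma$ consists of two closed arcs centered at $\pm i$. The map $\sigma\mapsto b(\sigma-1/\sigma)$ sends the right half-plane conformally onto $\C\setminus\{iy:|y|\ge2b\}$. Therefore
\[
Y:=\frac{1-t^2}{1+t^2}=b\Big(\sigma-\frac1\sigma\Big),\qquad\re\sigma>0,
\]
defines a holomorphic function $\sigma(t)$ on the sphere minus $\Gamma$. It has the following properties.
\begin{itemize}
\item The two sides of $\Gamma$ correspond to the imaginary axis, and the rest of the unit circle corresponds to $|\sigma|=1$.
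\item The interval $I$ corresponds to $[1,1/\sqrt q]$.
\item $\sigma(1/\rho)=s_q$ and $\sigma(\infty)=\sqrt q$. Moreover, $\sigma(t)-\sqrt q$ has a double zero at infinity.
\end{itemize}

\textbf{Step 2: the potential.} Extend $R$ holomorphically off $\pm[1,1/\sqrt q]$, with $R(0)=1$. It is positive on the imaginary axis, imaginary on the cuts and negative on $(1/\sqrt q,\infty)$. For $\re\sigma\ge0$, define
\[
\Psi(\sigma)=\frac{c_q(1+\sigma^2)}{(q-\sigma^2)R(\sigma)},\qquad U=\re\int_0^\sigma\Psi(s)\,ds .
\]
The residue of $\Psi$ at $\sqrt q$ is $-1/2$, and $\Psi$ is imaginary on the cut. All periods are therefore imaginary, so $U$ is single valued. It is also constant on the cut.

Since $\Psi$ is real on the imaginary axis and is $O(\sigma^{-2})$ at infinity, $U$ vanishes on that axis and at $\sigma=\infty$. Its value on the cut is thus $-\int_{1/\sqrt q}^\infty\Psi$. The substitution $\sigma=1/(\sqrt q\,s)$ identifies this value as $-\Delta(q)$. Integrating from $1$ to $s_q$ then gives the value $\ell(q)-\Delta(q)$ at $s_q$.

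From now on we regard $U$ as a function of $t$. It is continuous on $\C$, invariant under conjugation and harmonic off $E=\Gamma\cup I$. It satisfies
\begin{equation}\label{eq:U}
U|_\Gamma=0,\qquad U|_I=-\Delta(q),\qquad U(1/\rho)=\gamma(q),\qquad U(t)=\log|t|+O(1)\ \text{ as }t\to\infty .
\end{equation}

\textbf{Step 3: $U$ is subharmonic.} The minimum principle gives $U\ge-\Delta(q)$, so the sub-mean inequality holds on $I$. Consider a point of $\Gamma$ other than $\pm i$ and the endpoints. Its two sides correspond to $\sigma=i\tau$ and $\sigma=i/\tau$ with $0<|\tau|<1$. At $\sigma=i\tau$ we have $|dY/d\sigma|=b|1-\tau^{-2}|$. In the coordinate $Y$, the two normal derivatives of $U$, directed away from the arc, are therefore $(c_q/b)J(\tau)$ and $-(c_q/b)J(1/\tau)$, where
\[
J(\tau)=\frac{\tau^2}{(q+\tau^2)\sqrt{(1+\tau^2)(1+q\tau^2)}} .
\]
Their sum is positive, because
\[
\frac{J(\tau)}{J(1/\tau)}=\sqrt{\frac{1+q\tau^2}{q+\tau^2}}>1 .
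\]
So $U$ is subharmonic, and not harmonic, near this point. The six excluded points are removable by continuity.

\textbf{Step 4: $U\le0$ on $D$.} By Step 3, it suffices to check the unit circle. By \eqref{eq:U} and symmetry, it suffices to take $\sigma=e^{i\theta}$ with $0<\theta<\pi/2$. Put $w=1-q\sigma^2$. With principal square roots,
\[
\frac{dU}{d\theta}=\re\big(i\sigma\Psi(\sigma)\big)=\re\frac{-2ic_q\cos\theta}{\bar w\,\sqrt w\,\sqrt{1-\sigma^2}} .
\]
Write $\arg(1-\sigma^2)=-\chi_1$ and $\arg w=-\chi_2$. Since $w=(1-q)+q(1-\sigma^2)$, we have $0<\chi_2<\chi_1<\pi/2$. The derivative above is a positive multiple of $\sin((\chi_1-\chi_2)/2)$, so it is positive. Hence $U$ increases to its value $0$ at $\theta=\pi/2$.

\textbf{Step 5: attainability.} By (F3), $U=c+\int\log|t-s|\,d\nu(s)$, where $\nu$ is a conjugation-invariant probability measure on $E$. For even $N$, choose points $s_1,\dots,s_N\in E$ in conjugate pairs whose empirical measures $\nu_N$ converge weakly to $\nu$. The polynomials
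\[
p_N(t)=\prod_{j=1}^N\frac{t-s_j}{1/\rho-s_j}
\]
satisfy \eqref{eq:poly}. Since $1/\rho\notin E$, we have $\int\log|1/\rho-s|\,d\nu_N\to\gamma(q)-c$. If $t_N\to t$, then
\[
\limsup\int\log|t_N-s|\,d\nu_N\le U(t)-c .
\]
To see this, replace $\log$ by the continuous function $\max(\log,-M)$, pass to the limit in $N$, and let $M\to\infty$. Apply this bound along convergent subsequences of maximizers of $|p_N|$ on $D$ and on $I$. By Step 4 and \eqref{eq:U},
\[
\limsup\tfrac1N\log\|p_N\|_D\le-\gamma(q),\qquad
\limsup\tfrac1N\log\|p_N\|_I\le-\ell(q).
\]
Theorem \ref{thm:real} now shows that lattice methods attain $(\gamma(q),\ell(q))$.

\textbf{Step 6: endpoints.} The curve is continuous on $(0,1)$. Put $x_0=(1-\rho^2)/(1+\rho^2)=\tanh\gamma_0$.

As $q\to0$, we have $\Delta(q)=O(\sqrt q)$ and $s_q/\sqrt q\to1/x_0$. The range $s\ge1/2$ contributes $O(\sqrt q)$ to $\ell(q)$. On the remaining range, substitute $s=\sqrt q\,x$. Dominated convergence gives
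\[
\ell(q)\to\int_{1/x_0}^\infty\frac{dx}{x^2-1}=\gamma_0 .
\]
As $q\to1$, the range $s\le1/2$ contributes $O(1-q)$ to $\Delta(q)$. Elsewhere, substitute $1-s^2=(1-q)x$. Dominated convergence gives
\begin{align*}
\ell(q)&\to\frac1{\sqrt2}\int_0^{x_0}\frac{dx}{(1-x)\sqrt{x(1+x)}}=\artanh\sqrt{\frac{2x_0}{1+x_0}}=\artanh\sqrt{1-\rho^2}=\ell_1,\\
\Delta(q)&\to\frac1{\sqrt2}\int_0^\infty\frac{dx}{(2+x)\sqrt{x(1+x)}}=\artanh\frac1{\sqrt2}=\log(1+\sqrt2).
\end{align*}
The set of pairs attained by lattice methods is closed, so it contains both endpoints.

For $q\in(0,1)$, the function $U+\Delta(q)-G$ is bounded and subharmonic off $I$, and it vanishes on $I$. It is not identically zero, by Step 3. It is therefore negative at $1/\rho$, which says that $\ell(q)<\ell_1$. Also $\ell(0)=\gamma_0<\ell_1$.

\textbf{Step 7: optimality.} Take any $N$-step method and any $q\in(0,1)$. The function
\[
u=\tfrac1N\log|p|-U+\gamma(q)
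\]
is subharmonic and bounded above on the connected set $\C\setminus E$, and $u(1/\rho)=0$. By Proposition \ref{prop:disc} and \eqref{eq:U}, it is at most $N^{-1}\log W+\gamma(q)$ on $\Gamma$ and at most $N^{-1}\log Q+\ell(q)$ on $I$. Let $\omega_q\in(0,1)$ be the harmonic measure of $I$ seen from $1/\rho$. By (F1), every attainable pair satisfies
\begin{equation}\label{eq:support}
(1-\omega_q)\big(\gamma-\gamma(q)\big)+\omega_q\big(\ell-\ell(q)\big)\le0 .
\end{equation}
It also satisfies $\gamma\le\gamma_0$ by Theorem \ref{thm:main}, and $\ell\le\ell_1$ by (F2).

If $\gamma\le\gamma(1)$, the pair is dominated by the endpoint $q=1$. If $\gamma(1)<\gamma<\gamma_0$, choose $q$ with $\gamma(q)=\gamma$. Then \eqref{eq:support} gives $\ell\le\ell(q)$. If $\gamma=\gamma_0$, then $\gamma\ge\gamma(q)$ for all $q$, because the points of the curve are attainable. So \eqref{eq:support} gives $\ell\le\ell(q)$ for all $q\in(0,1)$, and we let $q\to0$. \qed

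\subsection{Proof of Corollary \ref{cor:speed}}

We have $\gamma(1)\ge0$ exactly when $1/\rho=\cosh\ell_1\ge\sqrt2$, that is, when $\kappa\le3+2\sqrt2$. Part 1 now follows from Theorem \ref{thm:region} and \eqref{eq:support}.

By Theorem \ref{thm:main}, an attainable pair $(0,\ell)$ satisfies $\ell/\gamma_0\le1/(\omega\cos(\pi\omega/2))$ for all $\omega\in(0,1)$. Minimizing over $\omega$ gives $S^\star(\kappa)\le S_\infty$.

For sharpness, fix $\varphi\in(0,\pi/2)$. For each $\kappa$, choose $q$ so that \eqref{eq:sq} holds with $s_q=\sin\varphi$. As $\kappa\to\infty$ we have $q\to0$, and \eqref{eq:sq}--\eqref{eq:curve} give
\[
\frac{\gamma_0}{\sqrt q}\to\frac{\cos^2\varphi}{\sin\varphi},\qquad
\frac{\Delta(q)}{\sqrt q}\to\frac\pi2,\qquad
\frac{\ell(q)}{\sqrt q}\to\int_{\sin\varphi}^1\frac{(1+s^2)\,ds}{s^2\sqrt{1-s^2}}=\cot\varphi+\frac\pi2-\varphi .
\]
Consequently,
\[
\frac{\gamma(q)}{\gamma_0}\to\frac{\cos\varphi-\varphi\sin\varphi}{\cos^2\varphi},\qquad
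\frac{\ell(q)-\gamma(q)}{\gamma_0}\to\frac{\pi\sin\varphi}{2\cos^2\varphi}.
\]
With $\omega=2\varphi/\pi$, we obtain $((1-\omega)\gamma(q)+\omega\ell(q))/\gamma_0\to1/\cos\varphi$. This proves part 3 for $\omega>0$, and GD proves it for $\omega=0$.

The maximizer $\varphi_0=0.8603\ldots$ of $\varphi\cos\varphi$ solves $\cos\varphi_0=\varphi_0\sin\varphi_0$. For $\varphi<\varphi_0$ and large $\kappa$, we have $\gamma(q)>0$, so $S^\star(\kappa)\ge\ell(q)/\gamma_0$. Letting $\kappa\to\infty$ and then $\varphi\uparrow\varphi_0$ yields
\[
\liminf_{\kappa\to\infty}S^\star(\kappa)\ge\frac{\pi\sin\varphi_0}{2\cos^2\varphi_0}=\frac{\pi}{2\varphi_0\cos\varphi_0}=S_\infty .
\]
This completes part 2. \qed

\subsection{Proof of Theorem \ref{thm:rand}}

\textbf{An ideal run.} Work in $\R^{2^N}$ with an orthonormal basis $\mathbf e_S$ indexed by the sets $S\subset\{1,\dots,N\}$. Let $V_{-1}=\{0\}$, and for $j\ge0$ let $V_j$ be the span of the $\mathbf e_S$ with $S\subset\{1,\dots,j\}$. For $0\le j<N$, the map $X_j\mathbf e_S=\mathbf e_{S\cup\{j+1\}}$ is an isometry from $V_j$ into $V_{j+1}\cap V_j^\perp$.

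Fix $x\in(-1,1)$ and $0<\sigma<\sqrt{1-x^2}$. The \emph{ideal run} starts from $y_0=\mathbf e_\emptyset$. In place of the gradient it uses $(y-\rho T(y))/\mu$, where $T(0)=0$ and
\[
T(y)=xy+\sigma X_jy\qquad\text{for }y\in V_j\setminus V_{j-1}.
\]
By induction $y_k\in V_k$, so the run is well defined.

For $s\in\C$, define the linear functional $\Lambda_s(\mathbf e_S)=s^{|S|}$. It satisfies
\[
|\Lambda_s(y)|\le(1+|s|^2)^{N/2}\|y\|,\qquad \Lambda_s(T(y))=(x+\sigma s)\Lambda_s(y).
\]
Applying $\Lambda_s$ to \eqref{eq:method} gives $\Lambda_s(y_N)=p(x+\sigma s)$. Hence, for every realization and every $t\in\C$,
\begin{equation}\label{eq:ideal}
|p(t)|\le\big(1+|t-x|^2/\sigma^2\big)^{N/2}\|y_N\| .
\end{equation}

\textbf{Realization by fixed losses.} For $M\ge1$ and $0\le j<N$, let
\[
K_j=\{y\in V_j:\ \|y\|\le M,\ \operatorname{dist}(y,V_{j-1})\ge1/M\}.
\]
These compact sets are disjoint and avoid $0$. Lemma \ref{lem:interp} with $e_j=\sigma X_j$ gives a nonrandom RC loss. On this loss, the method follows the ideal run whenever all nonzero ideal queries lie in $\bigcup_jK_j$. These events increase to the whole probability space as $M\to\infty$. By monotone convergence, the ideal run satisfies $\E\log^+\|y_N\|\le\log\bar W$.

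\textbf{Conclusion.} Let $t=\cosh(g+i\theta)$ with $g>0$, and choose $x=\cos\theta/\cosh g$. Then
\[
1+\frac{|t-x|^2}{1-x^2}=\frac{\cosh^2g-\cos^2\theta}{1-x^2}=\cosh^2g .
\]
Taking expectations of logarithms in \eqref{eq:ideal} and letting $\sigma\uparrow\sqrt{1-x^2}$ gives
\[
\E\log^+|p(t)|\le\log\bar W+N\log\cosh G(t).
\]
The same bound holds on $I$, because quadratics are RC losses.

Apply (F1) to $\log|p|$ on the domain $\{0<G<2\ell_1\}$. Since $G$ is harmonic there and $G(1/\rho)=\ell_1$, each of the two boundary components has harmonic measure $1/2$ seen from $1/\rho$. The last bound justifies taking expectations under the boundary integral. We obtain
\[
0=\E\log|p(1/\rho)|\le\tfrac12\log\bar Q+\tfrac12\big(\log\bar W+N\log\cosh2\ell_1\big).
\]
Finally, $\cosh2\ell_1=2\rho^{-2}-1\le\rho^{-4}$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

Rescale so that $L=1$ and $m=1/\kappa$. Taking $C\ge4$, we may assume that $m\le1/4$ and $r<1$. Put $\delta=1-r$, so that $r\le e^{-\delta}$. For $\re s>-\delta$, define
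\[
v(s)=\frac{P_0(e^s)+mP_1(e^s)}{P_0(e^s)+P_1(e^s)} .
\]
This function is holomorphic, and $v(0)=m$. It omits $(-\infty,0]$, because $v(s)=-a$ with $a\ge0$ would make $e^s$ a root of $P_0+hP_1$ for $h=(m+a)/(1+a)\in[m,1]$. Thus $\sqrt v$ has positive real part. As a function of $e^{-s}$ in the unit disc, $\sqrt v$ is holomorphic and equals $1$ at the origin. The Schwarz--Pick lemma, applied in the half-plane and in the disc, gives
\begin{equation}\label{eq:pick}
|(\log v)'(s)|\le\frac2{\re s+\delta},\qquad
|v(s)|\ge\tanh^2\frac{\re s}2\quad(\re s>0).
\end{equation}
The first bound yields $v(\delta)\le4m$. It remains to show that $v(\delta)\ge c\,\delta$ for an absolute constant $c>0$.

\textbf{Step 1: a phase constraint.} Let $s=x+iy$ with $x\ge0$ and $y=2\pi/K\le1/4$ for a positive integer $K$. We claim that
\begin{equation}\label{eq:phase}
|v(s)|\le y/100\quad\Longrightarrow\quad|\arg v(s)|\le\pi/2+4y .
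\end{equation}
Suppose not, and write $h+i\varepsilon=-P_0(e^s)/P_1(e^s)$. Then
\[
h-m+i\varepsilon=-\frac{(1-m)\,v(s)}{1-v(s)} .
\]
This number has modulus at most $y/99$, and its argument is at most $\pi/2-3y$ in absolute value. Hence $h-m\ge3y|\varepsilon|$.

In polar coordinates $z=\varrho e^{i\theta}$ on $\R^2=\C$, define
\[
f(z)=\varrho^2\Big(\frac h2+\frac\varepsilon K\sin K\theta\Big).
\]
Then $\nabla f(z)=(g_1+ig_2)z$ with $g_1=h+(y\varepsilon/\pi)\sin K\theta$ and $g_2=\varepsilon\cos K\theta$. We have $m+2y|\varepsilon|\le g_1\le1/2$, and therefore
\[
g_2^2\le y|\varepsilon|\le(g_1-m)(1-g_1).
\]
So $g_1+ig_2$ lies in the disc with diameter $[m,1]$, which is RC.

In the polar frame, the Hessian of $\varrho^2\sin K\theta$ has entries $2\sin K\theta$, $K\cos K\theta$ and $(2-K^2)\sin K\theta$. Away from the origin we thus have
\[
\|\nabla^2f\|\le h+2K|\varepsilon|\le\tfrac12+\tfrac{4\pi}{99}<1 .
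\]
Since $\nabla f$ is continuous at the origin, it is $1$-Lipschitz.

On the rays $\theta\in(2\pi/K)\mathbb Z$ we have $\nabla f(z)=(h+i\varepsilon)z$. Hence $y_k=e^{ks}$ solves \eqref{eq:lti}, and it does not tend to $0$. This contradiction proves \eqref{eq:phase}.

\textbf{Step 2: from phase to gain.} Consider the domain and the function
\[
\Omega=\{x+iy:\ 0<y<1/4,\ y^{3/2}<x<1\},\qquad H(s)=\log v(s)-\log s-8\sqrt s ,
\]
with principal branches. The imaginary part of $H$ is bounded on $\Omega$. We examine $H$ on the boundary.

On $(0,1]$, the function $H$ is real. As $s\to0$, we have $\re H\to+\infty$. On the top and right sides $\re s\ge1/8$, so \eqref{eq:pick} bounds $\re H$ below by an absolute constant.

Now let $s=y^{3/2}+iy$ lie on the curved side. If $|v(s)|>|s|/400$, then $\re H(s)$ is again bounded below by an absolute constant. Otherwise, put $y'=2\pi/\lceil2\pi/y\rceil$ and $s'=y^{3/2}+iy'$. Then $0\le y-y'\le y^2/(2\pi)$, and \eqref{eq:pick} gives $|\log v(s)-\log v(s')|\le\sqrt y$. Thus $|v(s')|\le y'/100$, and \eqref{eq:phase} yields
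\[
\arg v(s)\le\pi/2+4y+\sqrt y\le\pi/2+3\sqrt y .
\]
Since $\arg s\ge\pi/2-\sqrt y$ and $\im\sqrt s\ge\sqrt y/2$, we get $\im H(s)\le0$.

Hence there is an absolute constant $C_1$ such that $H(1)\ge-C_1$ and no boundary value of $H$ lies in the quadrant
\[
Z=\{w:\ \re w<-C_1,\ \im w>0\}.
\]
It follows that $H(\Omega)\cap Z$ is closed in $Z$. It is also open, by the open mapping theorem. It cannot equal $Z$, because $\im H$ is bounded. So it is empty.

Suppose that $H(\delta)<-C_1$. Then some $x\in(\delta,1)$ has $H(x)<-C_1$ and $H'(x)>0$. For small $y>0$ this gives $H(x+iy)\in Z$, a contradiction. Therefore $v(\delta)\ge e^{-C_1}\delta$. Together with $v(\delta)\le4m$, this shows that $1-r\le4e^{C_1}/\kappa$. \qed

\end{document}
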